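# A THRESHOLD FOR INCONSISTENCY OF KERNEL CLASSIFIERS TUNED BY THE .632+ BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Simulations suggest that the .632+ bootstrap estimates the error rate of a kernel classifier well, but chooses its bandwidth badly. We ask whether the resulting classifier is even consistent. We treat two $d$-variate populations, a single bandwidth $h$, and a Gaussian or compactly supported Lipschitz kernel $K$. Errors are counted on a compact set where the design density is bounded away from zero. When the densities cross transversally, the answer is governed by $\rho=K(0)/\int K^2$. If $\rho>e-\frac12$, the classifier is inconsistent for every such pair of densities, while its estimated error rate stays below the Bayes risk. This happens for the Gaussian kernel when $d\ge3$, and no constant lower bound on $nh^d$ prevents it. If $\rho<e-\frac12$, a sufficiently large lower bound gives consistency. For $d\ge3$, smooth kernels, nonvanishing bias and a diverging lower bound, we find the limit of the ratio of selected to optimal bandwidth. It equals 1 precisely when .632 is replaced by $2\rho/(2\rho+1)$. However, if $K(0)>0$ then every weight less than 1 fails for some smooth densities that cross sufficiently flatly.

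KEYWORDS. Apparent error, bandwidth choice, Bayes risk, bootstrap, consistency, discrimination, kernel methods, margin condition.

SHORT TITLE. Tuning by the .632+ bootstrap.

## 1. INTRODUCTION

The .632 estimator of Efron (1983) is a weighted average of the apparent error rate, which is too small, and the leave-one-out bootstrap error rate, which is too large. It can be far too optimistic for rules that interpolate the training data; see Breiman et al. (1984) and Kohavi (1995). To remove that defect, Efron and Tibshirani (1997) introduced the .632+ estimator, which moves weight away from the apparent error when overfitting is detected.

Ghosh and Hall (2008) argued that good estimators of risk tend to be bad guides to bandwidth. For cross-validation of univariate kernel classifiers they traced the problem to stochastic variability. They placed the .632+ method in the same category, and it did particularly badly in their simulations. This prompts the question of how bad it can be. Does a classifier tuned in this way at least approach the Bayes risk?

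We shall show that often it does not, and that the cause is systematic error. Throughout, one bandwidth is used for both populations, and it is at most a small negative power of the sample size. The kernel is Gaussian, or Lipschitz and compactly supported. Errors are counted on a compact set where the design density is bounded away from zero. With $\rho=K(0)/\int K^2$, our conclusions are as follows.

(a) If $\rho>e-\frac12$, the tuned classifier is inconsistent for every pair of smooth densities that cross transversally. This remains true if $nh^d$ is required to exceed any given constant, and so it is not the familiar effect of interpolation.

(b) The constant $e-\frac12$ is sharp. Below it, a sufficiently large lower bound on $nh^d$ gives consistency.

(c) There is an explicit threshold for every weight $w$ in place of .632, and for every margin exponent. If $K(0)>0$, the only weight that does not fail in this way for some smooth densities is $w=1$, which discards the apparent error.

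(d) Suppose $d\ge3$, the kernel is infinitely differentiable, the crossing is transversal and the leading bias term does not vanish. Impose a diverging lower bound on $nh^d$ that is of smaller order than the optimal value. Above the threshold, the selected bandwidth runs to that bound. Below it, the selected bandwidth is asymptotic to an explicit multiple of the optimal one. The multiple is 1 when $w=2\rho/(2\rho+1)$.

Earlier theory for these estimators has mainly concerned the bias for a given parametric rule. See Davison and Hall (1992), and, for choice of weight in linear discriminant analysis, Vu et al. (2014). The calculation closest to ours shows that in regular parametric problems the weight $\frac23$ removes first-order bias; see Hall (1995) and Davison and Hinkley (1997, section 6.4). That is the value of the weight in (d) when $\rho=1$. The resemblance of the leave-one-out bootstrap to half-sample cross-validation was noted by Efron (1983). Expansions of regret are given by Hall and Kang (2005) for kernel classifiers, and by Hall, Park and Samworth (2008) and Samworth (2012) for nearest-neighbour rules. Margin exponents go back to Mammen and Tsybakov (1999). We know of no previous result on consistency of a kernel classifier tuned by the .632+ method.

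## 2. MAIN RESULTS

*2.1. The classifier and the criteria.* Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed in $\mathbb R^d\times\{-1,1\}$, with $P(Y_i=1)=p$. Let $X_i$ have density $f$ when $Y_i=1$, and $g$ otherwise. This is the sampling scheme of Efron and Tibshirani (1997); Ghosh and Hall (2008) fix the two sample sizes instead. Put
$$s_+=pf,\qquad s_-=(1-p)g,\qquad s=s_++s_-,\qquad \Delta=s_+-s_-.$$
Let $M_i$ be the number of times that the $i$th pair appears in a bootstrap resample of size $n$, and define
$$S(x)=\sum_iY_i\,K\Big(\frac{x-X_i}h\Big),\qquad S^*(x)=\sum_iM_iY_i\,K\Big(\frac{x-X_i}h\Big).$$
The kernel classifier gives $x$ the label $\operatorname{sgn}S(x)$. Ties are settled by a fair coin, so we take $\operatorname{sgn}0=0$ and count a tie as half an error.

Errors are counted on a compact set $\mathcal I$. The Bayes risk is $\mathrm{err}_0=\int_{\mathcal I}\min(s_+,s_-)$. Conditional on the data, the risk of the kernel classifier exceeds $\mathrm{err}_0$ by the regret,
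$$\mathrm{reg}(h)=\tfrac12\int_{\mathcal I}(|\Delta|-\Delta\operatorname{sgn}S).$$

Write $\sum'$ for summation over the $n'$ indices for which $X_i\in\mathcal I$. The apparent, leave-one-out bootstrap and no-information error rates are, respectively,
$$\begin{aligned}
\mathrm{app}(h)&=\frac1{2n}{\sum_i}'\{1-Y_i\operatorname{sgn}S(X_i)\},\\
\mathrm{boot}(h)&=\frac1{2n}{\sum_i}'E\{1-Y_i\operatorname{sgn}S^*(X_i)\mid\text{data},\,M_i=0\},\\
\gamma(h)&=\frac1{2nn'}{\sum_i}'{\sum_j}'\{1-Y_i\operatorname{sgn}S(X_j)\}.
\end{aligned}$$
Thus the bootstrap is taken to be free of Monte Carlo error. Let $\mathrm{boot}'=\min(\mathrm{boot},\gamma)$. Put $R=(\mathrm{boot}'-\mathrm{app})/(\gamma-\mathrm{app})$ if $\mathrm{boot}'>\mathrm{app}$, and $R=0$ otherwise. For $0<w\le1$ define
$$\widehat{\mathrm{err}}_w=(1-w)\,\mathrm{app}+w\,\mathrm{boot},\qquad
\widehat{\mathrm{err}}{}_w^{+}=\widehat{\mathrm{err}}_w+(\mathrm{boot}'-\mathrm{app})\,\frac{w(1-w)R}{1-(1-w)R}.\tag{2.1}$$
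When $w=1-e^{-1}$ these are the .632 and .632+ estimators. Our results are the same for both, and $\mathrm{CR}(h)$ will denote either criterion in (2.1).

Put $\lambda=nh^d$, and fix $0<a<1/(d+4)$. For $\Lambda\ge0$ let
$$\mathcal H(\Lambda)=\{h>0:\ nh^d\ge\Lambda,\ h\le n^{-a}\}.$$
Let $\hat h$ be any minimiser of CR over $\mathcal H(\Lambda)$. One exists, since CR takes only finitely many values.

*2.2. Outline of the mechanism.* Put $\kappa=\int K^2$, so that $\rho=K(0)/\kappa$. Informally, when the densities cross transversally, the variance of $S$ contributes a term $B_1/\lambda$ to the regret. Resampling doubles the variance, and so doubles this term. In the apparent error each datum casts a vote of size $K(0)$ for its own label, and this subtracts $2\rho B_1/\lambda$. The criterion therefore sees the variance term multiplied by
$$2w+(1-w)(1-2\rho).$$
If this factor is negative, the criterion rewards variance. The correction in $\widehat{\mathrm{err}}{}_w^+$ is quadratic in $\mathrm{boot}-\mathrm{app}$, hence of order $\lambda^{-2}$, and is too small to restore the sign.

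*2.3. The threshold for consistency.* We assume that:

(2.2) $K$ is either the standard $d$-variate normal density, or a symmetric, Lipschitz, compactly supported probability density.

(2.3) $f$ and $g$ are bounded; $s$ is bounded away from zero on $\mathcal I$; $\Delta$ takes each sign on a subset of $\mathcal I$ of positive measure; and, for some $\alpha,A>0$,
$$\int_{\mathcal I}s^{1/2}\,I\big(|\Delta|\le t\,s^{1/2}\big)\sim A\,t^\alpha\quad\text{as }t\downarrow0.$$

Condition (2.3) requires no continuity, and $\mathcal I$ may be the whole support of $s$. It holds with $\alpha=1$ when the crossing is *transversal*, by which we mean that:

(2.4) $f$ and $g$ are bounded, and have two continuous derivatives in a neighbourhood of $\mathcal I$; $s>0$ on $\mathcal I$; $\nabla\Delta\ne0$ on $\mathcal S=\{x\in\mathcal I:\Delta(x)=0\}$; $\mathcal S$ meets the interior of $\mathcal I$; and $\mathcal S\cap\partial\mathcal I$ has zero $(d-1)$-dimensional measure.

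Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and define
$$\psi(\lambda)=A\alpha\,(\kappa/\lambda)^{(1+\alpha)/2}\int_0^\infty z^\alpha\,\Phi(-z)\,dz,$$
$$\chi=w\,2^{(1+\alpha)/2}+(1-w)\Big(1-\frac{1+\alpha}\alpha\,\rho\Big).\tag{2.5}$$

**Theorem 2.1.** *Assume* (2.2) *and* (2.3). *For each $\eta>0$ there exists $\Lambda_0>0$ such that, uniformly in $h\in\mathcal H(\Lambda_0)$,*
$$|\mathrm{reg}(h)-\psi(\lambda)|+|\mathrm{CR}(h)-\mathrm{err}_0-\chi\,\psi(\lambda)|\le\eta\,\psi(\lambda)+o_p(1).$$

**Theorem 2.2.** *Assume* (2.2) *and* (2.3), *and let $\Lambda$ be fixed.*

(i) *If $\chi<0$, then for every $\Lambda\ge0$ there are constants $c,C>0$ such that, with probability tending to* 1,
$$n\hat h^d\le C,\qquad \mathrm{reg}(\hat h)\ge c,\qquad \mathrm{CR}(\hat h)\le\mathrm{err}_0-c.$$

(ii) *If $\chi>0$, then for all sufficiently large $\Lambda$ we have, in probability,*
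$$n\hat h^d\to\infty,\qquad\mathrm{reg}(\hat h)\to0,\qquad\mathrm{CR}(\hat h)\to\mathrm{err}_0.$$

The size of $\Lambda$ needed in (ii) may depend on the densities. The theorem makes no assertion when $\chi=0$.

For the .632 and .632+ estimators, $\chi<0$ if and only if $\rho$ exceeds
$$\rho^*(\alpha)=\frac\alpha{1+\alpha}\big\{1+(e-1)\,2^{(1+\alpha)/2}\big\}.\tag{2.6}$$
In particular, $\rho^*(1)=e-\frac12$. Among transversally crossing densities, therefore, the kernel alone determines which half of the theorem applies. In case (i) the classifier stays worse than the Bayes rule, yet is reported to be better.

If $w<1$ and $K(0)>0$ then $\chi\to-\infty$ as $\alpha\to0$. Take $\mathcal I=[-1,1]^d$, and choose infinitely differentiable densities for which, on $\mathcal I$, $s$ is constant and $\Delta$ is proportional to $x_1^j$, with $j$ odd. Then $\alpha=1/j$, and (i) applies for large $j$. On the other hand, $\chi$ is always positive when $w=1$. This establishes point (c) of section 1.

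*2.4. Properties of the selected bandwidth when $\Lambda$ diverges.* One might hope to avoid the problem by forcing $nh^d\to\infty$. Under (2.4), put $b(x)=\frac12\int K(u)\,u^{\mathrm T}\nabla^2\Delta(x)\,u\,du$, where $\nabla^2\Delta$ is the Hessian, and define the surface integrals
$$B_1=\frac\kappa2\int_{\mathcal S}\frac{s}{|\nabla\Delta|},\qquad B_2=\frac12\int_{\mathcal S}\frac{b^2}{|\nabla\Delta|}.$$
If $B_2>0$ then $B_1/\lambda+B_2h^4$ is minimised by $h_0=\{dB_1/(4B_2n)\}^{1/(d+4)}$. Here $\alpha=1$, and so $\chi=1+w-2(1-w)\rho$.

**Theorem 2.3.** *Assume* (2.2) *and* (2.4), *that $d\ge3$, that $K$ is infinitely differentiable, and that $B_2>0$. Let $\Lambda=\Lambda_n\to\infty$, with $\Lambda_n=o(n^{4/(d+4)})$. Then, uniformly in $h\in\mathcal H(\Lambda_n)$,*
$$\begin{aligned}
\mathrm{reg}(h)&=B_1\lambda^{-1}+B_2h^4+o_p(\lambda^{-1}+h^4),\\
\mathrm{CR}(h)&=\mathrm{app}_0+\chi B_1\lambda^{-1}+B_2h^4+o_p(\lambda^{-1}+h^4),
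\end{aligned}\tag{2.7}$$
*where $\mathrm{app}_0$ does not depend on $h$. Consequently, in probability,*
$$\hat h/h_0\to\{\max(\chi,0)\}^{1/(d+4)}.$$
*If $\chi>0$ then, in probability,*
$$\frac{\mathrm{reg}(\hat h)}{\inf_{h\in\mathcal H(\Lambda_n)}\mathrm{reg}(h)}\to\frac{4+d\chi}{4+d}\;\chi^{-d/(d+4)}.\tag{2.8}$$
*If $\chi<0$ then $n\hat h^d/\Lambda_n\to1$ and $\Lambda_n\,\mathrm{reg}(\hat h)\to B_1$ in probability.*

Above the threshold, then, the method asymptotically returns the smallest bandwidth it is offered, and convergence can be arbitrarily slow. The limit in (2.8) equals 1 if and only if $\chi=1$, that is, if and only if $w$ equals
$$w_K=\frac{2\rho}{2\rho+1}=\frac{2K(0)}{2K(0)+\int K^2}.$$
This weight involves no unknowns. If $K$ is maximised at the origin then $\rho\ge1$, and so $w_K\ge\frac23>.632$.

## 3. NUMERICAL PROPERTIES

The values in this section are evaluations of the formulae above, not simulation results. For spherically symmetric kernels and transversal crossings, the threshold $e-\frac12\approx2.218$ is exceeded as follows. Rounding $1-e^{-1}$ to .632 changes none of the entries.

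| Kernel | $\rho$ | Theorem 2.2(i) applies when |
|---|---|---|
| Gaussian | $2^{d/2}$ | $d\ge3$ |
| Triweight | $(d+8)(d+10)(d+12)/960$ | $d\ge3$ |
| Biweight | $(d+6)(d+8)/48$ | $d\ge4$ |
| Epanechnikov | $(d+4)/4$ | $d\ge5$ |

For the Gaussian kernel, $\chi$ is approximately $0.59$, $0.16$ and $-0.45$ when $d=1$, 2 and 3. With any of these four kernels, the univariate setting of Ghosh and Hall (2008) lies below the threshold, although there too the criterion understates the cost of undersmoothing.

Inconsistency can nevertheless occur when $d=1$. If $\Delta$ has finitely many zeros, of greatest order $j$, then $\alpha=1/j$. By (2.6), $\rho^*(\frac12)\approx1.297$. Hence a double zero, in addition to a simple crossing, defeats the Gaussian, triweight and biweight kernels. Since $\rho^*(\frac13)\approx0.932$, a triple zero defeats every kernel in (2.2) that is maximised at the origin.

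For the Gaussian kernel, $w_K$ is approximately $0.850$, $0.919$ and $0.985$ when $d=3$, 5 and 10. The uncorrected choice $w=1$ gives $\chi=2$. The limit in (2.8) is then $(1+x)\,2^{-x}$, where $x=d/(d+4)$, and this is always less than $1.062$. Thus, under the conditions of Theorem 2.3, the leave-one-out bootstrap overstates the variance term by 100% but increases regret by less than 6.2%.

## 4. TECHNICAL ARGUMENTS

*4.1. A Poisson model.* Below, $c$ and $C$ are positive constants that may change between appearances, $|\cdot|$ applied to a set is Lebesgue measure, and
$$\delta=\lambda^{-1/2}+h^2.$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $\xi\prec y$ if, for each $\epsilon>0$, $|\xi|\le n^\epsilon y$ w.o.p.

In the Poisson model, the points with labels $\pm1$ form independent Poisson processes with intensities $ns_\pm$, and carry independent Poisson marks $M_i$ with mean 1. Condition on the number of points and $\sum M_i$ both being $n$. This gives the joint law of the data and a resample, and the conditioning event has probability at least $c/n$. Therefore statements that hold w.o.p. transfer from the Poisson model to the original one.

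For a function $F$ and a real number $\tau$, put $D_i=Y_i\operatorname{sgn}\Delta(X_i)-\operatorname{sgn}\{Y_iF(X_i)-\tau\}$ and
$$T_1(F,\tau)=\tfrac12\int_{\mathcal I}|\Delta|\,\{1-\operatorname{sgn}(F\operatorname{sgn}\Delta-\tau)\},$$
$$T_2(F,\tau)=\frac1{2n}{\sum}'D_i,\qquad T_3(F,\tau)=\frac e{2n}{\sum}'I(M_i=0)\,D_i.$$
The offset $\tau$ absorbs approximation errors, since
$$\sup_{\mathcal I}|F-G|\le\epsilon\quad\text{implies}\quad T_j(F,\tau)\le T_j(G,\tau+\epsilon).\tag{4.1}$$
Let $\mathrm{app}_0=(2n)^{-1}\sum'\{1-Y_i\operatorname{sgn}\Delta(X_i)\}$, which converges in probability to $\mathrm{err}_0$. In the original model $P(M_i=0)=e^{-1}+O(n^{-1})$, and so
$$\begin{aligned}
Z_1&\equiv\mathrm{reg}=T_1(S,0),\qquad Z_2\equiv\mathrm{app}-\mathrm{app}_0=T_2(S,0),\\
Z_3&\equiv\mathrm{boot}-\mathrm{app}_0=E\{T_3(S^*,0)\mid\text{data}\}+O(n^{-1}).
\end{aligned}\tag{4.2}$$

Let $t_j(\lambda,h,\tau)$ be the mean, in the Poisson model, of $T_j(S,\tau)$ for $j=1,2$, and of $T_3(S^*,\tau)$ for $j=3$. By Mecke's formula (Last and Penrose, 2018, Chapter 4), the mean of a sum over Poisson points is found by adding an extra point and integrating against the intensity. This gives
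$$t_2=\tfrac12\int_{\mathcal I}\big(|\Delta|-\Delta\,E\operatorname{sgn}S\big)-\tfrac12\sum_\pm\int_{\mathcal I}s_\pm\,E\{\operatorname{sgn}(\pm S+\theta)-\operatorname{sgn}(\pm S)\},\tag{4.3}$$
with $\theta=K(0)-\tau$. The same formula gives $t_3$, with $S^*$ in place of $S$ and $\theta=-\tau$.

Note that $S(x)$ is distributed as a sum of terms $\pm K(u)$, taken over the points $u$ of independent Poisson processes with intensities $\lambda s_\pm(x-hu)$. This description, and its analogue for $S^*$, also define $t_j$ when $h=0$.

*4.2. Expected values.* Put $m=ES(x)=ES^*(x)$ and $v=\{\lambda\kappa s(x)\}^{1/2}$. In this subsection we assume (2.2), and either

(I) condition (2.3) holds and $h=0$; or

(II) condition (2.4) holds and $h\to0$.

**Lemma 4.1.** *As $\lambda\to\infty$, uniformly in $x\in\mathcal I$, in real $y$ and in bounded $\theta$,*
$$P(S\le y)=\Phi\{(y-m)/v\}+o(1),\tag{4.4}$$
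$$E\{\operatorname{sgn}(\pm S+\theta)-\operatorname{sgn}(\pm S)\}=2\theta\,v^{-1}\phi(m/v)+o(\lambda^{-1/2}).\tag{4.5}$$
*For fixed $D$, for $\lambda$ bounded away from zero and for small $h$,*
$$P(S\operatorname{sgn}m\le D)\le Ce^{-cm^2/\lambda},\qquad P(|S|\le D)\le C\lambda^{-1/2}e^{-cm^2/\lambda}.\tag{4.6}$$
*The same results hold for $S^*$, with $2^{1/2}v$ in place of $v$.*

*Proof.* The variance of $S$ is asymptotic to $v^2$, and the third absolute moment of its Lévy measure is $O(\lambda)$. This gives (4.4).

For (4.5) we use the classical Fourier argument for local limit theorems; compare Stone (1965). The function $\int(1-\cos tK)$ is continuous in $t$, and asymptotic to $\frac12\kappa t^2$ at zero. It is positive for $t\ne0$, because $K$ is continuous and nonconstant. Also,
$$\int\{1-\cos tK(u)\}\,|s(x-hu)-s(x)|\,du\le\tfrac12t^2\int K(u)^2\,|s(x-hu)-s(x)|\,du=t^2\,o(1).$$
Hence on any bounded interval of values of $t$, and for small $h$,
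$$|Ee^{itS}|\le\exp(-c\lambda t^2).\tag{4.7}$$
Let $\zeta$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the central limit theorem and domination by (4.7) give
$$v\,E\zeta(S)=\phi(m/v)\int\zeta+o(1),$$
uniformly in $m$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close (see Vaaler, 1985). This proves (4.5) for each $\theta$, and monotonicity gives uniformity in $\theta$. Using just a majorant and (4.7), we also obtain $\sup_yP(|S-y|\le D)\le C\lambda^{-1/2}$.

Next,
$$Ee^{t(S-m)}\le\exp(C\lambda t^2)\quad\text{for }|t|\le1.\tag{4.8}$$
Since $|m|\le C\lambda$, this implies the first part of (4.6). For the second, write $S$ as the sum of two independent variables of the same type, each with parameter $\lambda/2$. If $|S|\le D$ then one of them differs from $m/2$ by at least $(|m|-D)/2$. Apply (4.8) to that variable, and the bound $C\lambda^{-1/2}$ to the other.

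For $S^*$ the variance is doubled, because $EM_i^2=2$. The points with $M_i=1$ suffice for (4.7), and (4.8) holds because $M_i$ has all exponential moments. ∎

Put $c_1=1$, $c_2=1-\rho(1+\alpha)/\alpha$ and $c_3=2^{(1+\alpha)/2}$, so that $\chi=(1-w)c_2+wc_3$.

**Lemma 4.2.** *Let $\lambda\to\infty$ and $\tau\to0$. In case* (I), $t_j=\{c_j+o(1)\}\,\psi(\lambda)$. *In case* (II), $t_j=c_jB_1\lambda^{-1}+B_2h^4+o(\delta^2)$.

*Proof.* Put $z=m\operatorname{sgn}\Delta/v$. By (4.3)–(4.5), the integrands of $t_1$, $t_2$ and $t_3$ equal
$$|\Delta|\,\Phi(-z),\qquad|\Delta|\,\Phi(-z)-K(0)\,s\,v^{-1}\phi(z),\qquad|\Delta|\,\Phi(-z/2^{1/2}),\tag{4.9}$$
up to uniform errors $o(|\Delta|+\delta)$. We have $m=\lambda\Delta$ in case (I), and $m=\lambda\{\Delta+h^2b+o(h^2)\}$ in case (II). By (4.6), where $|\Delta|\ge C\delta$ both the integrands and their approximations are bounded by $C|\Delta|\exp(-c\Delta^2/\delta^2)$. Moreover,
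$$|\{x\in\mathcal I:|\Delta(x)|\le t\}|\le Ct^\alpha.\tag{4.10}$$
Split the integrals at $|\Delta|=D\delta$, and let $D\to\infty$ after the other limits. It follows that the $t_j$ equal the integrals of (4.9), up to $o(\delta^{1+\alpha})$.

In case (I) put $\sigma=(\kappa/\lambda)^{1/2}$. Then $z=|\Delta|/(\sigma s^{1/2})$, and the functions in (4.9) are $\sigma s^{1/2}$ times
$$z\,\Phi(-z),\qquad z\,\Phi(-z)-\rho\,\phi(z),\qquad z\,\Phi(-z/2^{1/2}).$$
By (2.3), the image of the measure $\sigma^{-\alpha}s^{1/2}\,dx$ under $x\mapsto z$ converges vaguely to $A\alpha z^{\alpha-1}\,dz$, and its distribution function is bounded by $Cz^\alpha$. Two integrations by parts give
$$\int_0^\infty z^\alpha\,\Phi(-z)\,dz=\frac\alpha{1+\alpha}\int_0^\infty z^{\alpha-1}\phi(z)\,dz,$$
and the first assertion follows.

In case (II), pass to a subsequence along which $\lambda^{-1/2}/\delta\to\beta\in[0,1]$. Near $\mathcal S$ use $t=\Delta(x)/\delta$ as one coordinate. In the limit, $dx/\delta$ becomes $|\nabla\Delta|^{-1}\,dt$ times surface measure on $\mathcal S$. Let $W$ be normal with mean $(1-\beta)b$ and variance $\beta^2\kappa s$. The first function in (4.9), divided by $\delta$, converges almost everywhere to $|t|\,P\{t(t+W)<0\}$. The integral of this limit over $t$ is
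$$\tfrac12EW^2=\tfrac12\{\beta^2\kappa s+(1-\beta)^2b^2\}.$$
For the third function the variance of $W$ is doubled. Finally, $K(0)s\,\phi(z)/(v\delta)$ converges to $\beta^2K(0)s$ times the density of $-W$ at $t$, or to zero if $\beta=0$. Dominated convergence completes the proof. ∎

*4.3. Stochastic fluctuations.* Put $\omega=1$ under the conditions of Theorem 2.1, and $\omega=\delta^2$ under those of Theorem 2.3.

**Lemma 4.3.** *Fix $\Lambda>0$. There is a sequence $\nu_n\to0$ such that w.o.p., for $j=1,2,3$ and all $h\in\mathcal H(\Lambda)$,*
$$t_j(\lambda,h,-4/n)-\nu_n\omega\le Z_j(h)\le t_j(\lambda,h,4/n)+\nu_n\omega.$$

*Proof.* It suffices to prove the bounds for $T_1(S,0)$, $T_2(S,0)$ and $T_3(S^*,0)$ in the Poisson model. Indeed, they then hold in the original model. There $T_3$ is bounded, and by Markov's inequality the probability of failure given the data is w.o.p. less than $n^{-1}$. Since $n^{-1}=o(\omega)$ uniformly, the bounds pass to the conditional mean in (4.2). We now write $T$ for $T_j$, and $S$ for $S^*$ when $j=3$.

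*Step 1: Localisation.* The event $\mathcal G=\{\sum(1+M_i)\le3n\}$ holds w.o.p. On $\mathcal G$, $S$ is Lipschitz in $x$ and $h$ with constant at most $n^C$. Hence there is a grid of polynomially many bandwidths such that, on $\mathcal G$, moving $h$ to the nearest grid point changes $S$ by at most $1/n$, and changes $\delta$ by a bounded factor.

Fix a grid point $h$, and cover $\mathcal I$ by $O(h^{-d})$ cubes $Q$ from a lattice of side $h$. Let $S_Q$ be the part of $S$ that comes from points within distance $h\log n$ of $Q$. When $\omega=1$, define $F=S_Q$ on $Q$.

When $\omega=\delta^2$, fix a small $\epsilon>0$, and divide $Q$ into $\lceil n^\epsilon\rceil^d$ equal subcubes. On each subcube let $F$ be the Taylor polynomial of $S_Q$ of degree $k$ about its centre. On $\mathcal G$ the Taylor remainder is at most $C_k\,n^{1-\epsilon(k+1)}$, and we choose $k$ so that $\epsilon(k+1)\ge3$.

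In both cases $\sup_{\mathcal I}|F-S|\le1/n$ on $\mathcal G$, for large $n$. Apply (4.1) once to the random variables and once to their means. The complement of $\mathcal G$ affects means negligibly, since $T$ has bounded second moment. It is therefore enough to show, for $\tau=\pm2/n$ and uniformly over grid points, that w.o.p.
$$|T(F,\tau)-ET(F,\tau)|\le n^{-c}\omega.\tag{4.11}$$

Let $T_Q$ be the contribution of $Q$ to $T(F,\tau)$. It depends only on points within distance $h\log n$ of $Q$. The $T_Q$ can thus be divided into $O(\log^dn)$ classes, each consisting of independent variables. Suppose $|T_Q|\le L$ w.o.p., uniformly in $Q$, and $\sum_QET_Q^2\le V$, where $L\ge n^{-C}$. Truncating at $L$ and applying Bernstein's inequality within each class, we find that
$$\sum_Q(T_Q-ET_Q)\prec V^{1/2}+L.\tag{4.12}$$
The number of points in $Q$ is Poisson with mean at most $C\lambda$, and $\lambda\ge\Lambda$. Hence $T_Q\prec h^d$, and we may take $V=Ch^d$. Since $h\le n^{-a}$, this proves (4.11) when $\omega=1$. From now on, $\omega=\delta^2$.

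*Step 2: Cancellation within a cube.* Apply (4.8), and its analogue for the derivatives of $K$, on a fine grid of values of $x$. This shows that, uniformly over the cubes,
$$\lambda^{-1}S-\Delta\prec\delta,\qquad\lambda^{-1}\nabla S-\nabla\Delta\prec\delta/h.\tag{4.13}$$
So w.o.p. the only contributions to $T(F,\tau)$ come from
$$\mathcal B=\{x\in\mathcal I:|\Delta(x)|\le n^\epsilon\delta\},$$
and $|\mathcal B|\le Cn^\epsilon\delta$. We may therefore redefine $T_Q$ to be the contribution of $Q\cap\mathcal B$. Put $U_Q=|\{x\in Q\cap\mathcal B:|S(x)|\le1\}|$. We claim that w.o.p.
$$|T_Q|\le n^{(d+2)\epsilon}\big\{(|Q\cap\mathcal B|/n)^{1/2}+n^{-1}+\delta\,|Q\cap\mathcal B|\big\}+CU_Q.\tag{4.14}$$

This is immediate when $j=1$. For $j=2$ or 3, consider a subcube $q$ and a fixed polynomial $P$ of degree at most $k$. The contribution of $q\cap\mathcal B$ to $T(P,\tau)$ has mean
$$\tfrac12\int_{q\cap\mathcal B}\{|\Delta|-s_+\operatorname{sgn}(P-\tau)+s_-\operatorname{sgn}(P+\tau)\}.\tag{4.15}$$
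Where $|P|>|\tau|$ the integrand is $|\Delta|-\Delta\operatorname{sgn}P$, which lies between 0 and $2n^\epsilon\delta$. Elsewhere it is bounded.

The sets on which such polynomials are positive, or nonnegative, form Vapnik–Chervonenkis classes. For such a class, the counts among $N$ independent, identically distributed points deviate from their means by more than $y$, for some set, with probability at most $C(N+1)^C\exp(-cy^2/N)$. See Devroye, Györfi and Lugosi (1996, Chapters 12 and 13). Apply this bound conditionally on the number of points in $q\cap\mathcal B$, and use the Poisson tail bound for that number. It follows that, simultaneously for all $P$, the contribution differs from (4.15) by an amount
$$\prec(|q\cap\mathcal B|/n)^{1/2}+n^{-1}.$$
We may thus substitute $P=F$. On $\mathcal G$, $|F|\le|\tau|$ implies $|S|\le1$. Summing over subcubes gives (4.14).

*Step 3: Near ties.* We show that w.o.p.
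$$\max_QU_Q\le C\delta^2h^{1/2}.\tag{4.16}$$
If $\delta\ge h^{5/4}$ then $U_Q\le h^d\le h^3\le\delta^2h^{1/2}$. Suppose $\delta<h^{5/4}$. Then $n^\epsilon\delta\to0$ for small $\epsilon$, and $\delta/h\le n^{-a/4}$. By (2.4) and (4.13), throughout any cube that meets $\mathcal B$, one of the partial derivatives of $S$ exceeds $c\lambda$ in absolute value. Integrating in that direction gives $U_Q\le Ch^{d-1}/\lambda$, which again implies (4.16).

By (4.6) and (4.10),
$$E\sum_QU_Q\le\int_{\mathcal I}P(|S|\le1)\le C\lambda^{-1/2}\delta\le C\delta^2.$$
Hence $\sum_QEU_Q^2\le C\delta^4h^{1/2}$.

*Step 4: Conclusion.* Note that $|Q\cap\mathcal B|\le h^d\le\delta$, and that $h^{-d}n^{-2}=(n\lambda)^{-1}\le C\delta/n$. By Steps 2 and 3, we may take in (4.12)
$$V=n^{C\epsilon}\big(\delta/n+\delta^3h^d\big)+C\delta^4h^{1/2},\qquad L=n^{C\epsilon}\big\{(\delta/n)^{1/2}+\delta h^d\big\}+C\delta^2h^{1/2},$$
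where the constant in the exponents depends only on $d$. Now $\delta\ge n^{-2/(d+4)}$ and $d\ge3$. Therefore
$$n\delta^3\ge n^{(d-2)/(d+4)},\qquad h^d/\delta\le h\le n^{-a}.$$
For small $\epsilon$ it follows that $V^{1/2}+L\le n^{-c}\delta^2$. This proves (4.11). ∎

*4.4. Proof of Theorem 2.1.* Take a sequence of bandwidths $h\to0$ along which $\lambda\to\lambda_0\in(0,\infty]$, and let $x$ be a Lebesgue point of both $f$ and $g$.

If $\lambda_0<\infty$ then characteristic functions show that $S(x)$ and $S^*(x)$ converge in distribution to their versions with parameters $(\lambda_0,0)$. A bounded continuous function can be placed between any two distinct translates of $\operatorname{sgn}$. So, by Fatou's lemma, every limit point of $t_j(\lambda,h,\pm4/n)$ lies between $t_j(\lambda_0,0,-1/\lambda_0)$ and $t_j(\lambda_0,0,1/\lambda_0)$.

If $\lambda_0=\infty$ then $S(x)/\lambda$ and $S^*(x)/\lambda$ converge in probability to $\Delta(x)$, which is nonzero almost everywhere on $\mathcal I$. Hence $t_j(\lambda,h,\pm4/n)\to0$.

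Combine these facts with case (I) of Lemma 4.2 and with Lemma 4.3, arguing along subsequences. For each $\eta'>0$ there is then a $\Lambda_0$ such that, uniformly in $\mathcal H(\Lambda_0)$,
$$|Z_j(h)-c_j\psi(\lambda)|\le\eta'\psi(\lambda)+o_p(1).\tag{4.17}$$
Since $\widehat{\mathrm{err}}_w=\mathrm{app}_0+(1-w)Z_2+wZ_3$, the theorem follows for $\widehat{\mathrm{err}}_w$.

To treat $\widehat{\mathrm{err}}{}_w^+$, observe that
$$\begin{aligned}
\gamma-\mathrm{app}&\ge\frac1{2n}{\sum}'Y_i\operatorname{sgn}S(X_i)-\frac1{2n}\Big|{\sum}'Y_i\Big|\\
&=\tfrac12\Big(\int_{\mathcal I}|\Delta|-\Big|\int_{\mathcal I}\Delta\Big|\Big)-Z_2+o_p(1).
\end{aligned}$$
The constant on the right is positive, because $\Delta$ takes both signs. For large $\Lambda_0$, therefore, $\gamma-\mathrm{app}\ge c$ on $\mathcal H(\Lambda_0)$ with probability tending to 1. On that event, (2.1) gives
$$0\le\widehat{\mathrm{err}}{}_w^+-\widehat{\mathrm{err}}_w\le\frac{(\mathrm{boot}-\mathrm{app})^2}{\gamma-\mathrm{app}}\le C\,(Z_3-Z_2)^2.\tag{4.18}$$
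By (4.17) the right-hand side is at most $C\psi(\lambda)^2+o_p(1)$. Increasing $\Lambda_0$ completes the proof.

*4.5. Proof of Theorem 2.2.* We first show that bounded values of $\lambda$ entail positive regret, uniformly down to $h=0$.

**Lemma 4.4.** *Assume* (2.2) *and* (2.3). *For each $\Lambda_1>0$ there exists $c>0$ such that, with probability tending to* 1, *$\mathrm{reg}(h)\ge c$ whenever $0<nh^d\le\Lambda_1$.*

*Proof.* Work in the Poisson model, and put $r=(\Lambda_1/n)^{1/d}$. If $K$ is supported in the ball of radius $D$, let $\mathcal E_x$ be the event that no point lies within $Dr$ of $x$. Then $P(\mathcal E_x)\ge c$, and on $\mathcal E_x$ there is a tie at $x$ for all $h\le r$.

If $K$ is Gaussian, call a point *correct* if its label is $\operatorname{sgn}\Delta(x)$, and let $r_1,r_2,\ldots$ be the distances from $x$ to the correct points. Let $\mathcal E_x$ be the event that an incorrect point lies within $r$ of $x$, and that
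$$\sum_{i:\,r_i\le r\log n}\exp\{-r_i^2/(2r^2)\}<\tfrac12.\tag{4.19}$$
On $\mathcal E_x\cap\mathcal G$ the unrestricted sum is less than $e^{-1/2}$ for large $n$. Hence every $r_i>r$, and
$$\sum_i\exp\{-(r_i^2-r^2)/(2h^2)\}<1\quad\text{for all }h\le r.$$
The one incorrect point then outweighs all the correct ones, for every $h\le r$.

For a large constant $D$, the terms in (4.19) with $r_i>Dr$ have total mean less than $\frac14$. Independently, with probability at least $c$ there are no other terms. The incorrect points are independent of the correct ones. Thus $\liminf P(\mathcal E_x)>0$ at each Lebesgue point where $0<|\Delta|<s$. By (2.3), such points form a subset of $\mathcal I$ of positive measure.

For either kernel, $J=\frac12\int_{\mathcal I}|\Delta(x)|\,I(\mathcal E_x)\,dx$ satisfies $\liminf EJ>0$, by Fatou's lemma. Moreover, $\inf_{h\le r}\mathrm{reg}(h)\ge J$ on $\mathcal G$. Applying (4.12) with cubes of side $r$ gives $J-EJ\prec r^{d/2}$. The conclusion therefore holds w.o.p., and transfers to the original model. ∎

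Now apply Theorem 2.1 with $\eta=\frac12|\chi|$.

Suppose $\chi<0$. Put $\lambda_0=\max(\Lambda,\Lambda_0)$, and choose $\Lambda_1$ so that $\psi(\Lambda_1)=\frac14\psi(\lambda_0)$. Comparison with the bandwidth for which $\lambda=\lambda_0$ shows that
$$\mathrm{CR}(\hat h)\le\mathrm{err}_0-\tfrac12|\chi|\,\psi(\lambda_0)+o_p(1).$$
On the other hand,
$$\inf_{h\in\mathcal H(\Lambda_1)}\mathrm{CR}(h)\ge\mathrm{err}_0-\tfrac38|\chi|\,\psi(\lambda_0)+o_p(1).$$
Hence $P(n\hat h^d\le\Lambda_1)\to1$, and Lemma 4.4 gives (i).

Suppose $\chi>0$ and $\Lambda\ge\Lambda_0$. Then
$$\mathrm{err}_0+\tfrac12\chi\,\psi(n\hat h^d)+o_p(1)\le\mathrm{CR}(\hat h)\le\mathrm{CR}(n^{-a})=\mathrm{err}_0+o_p(1).$$
Thus $\psi(n\hat h^d)\to0$ in probability, and (ii) follows from Theorem 2.1.

*4.6. Proof of Theorem 2.3.* By Lemma 4.3 and case (II) of Lemma 4.2,
$$Z_j=c_jB_1\lambda^{-1}+B_2h^4+o_p(\delta^2)$$
uniformly in $\mathcal H(\Lambda_n)$, where $(c_1,c_2,c_3)=(1,\,1-2\rho,\,2)$. On this range $\delta\to0$ uniformly, and so the right-hand side of (4.18) is $O_p(\delta^4)=o_p(\delta^2)$. This proves (2.7).

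Put $h=uh_0$. Uniformly in $\mathcal H(\Lambda_n)$, the second part of (2.7) reads
$$\frac{d\,\{\mathrm{CR}(h)-\mathrm{app}_0\}}{B_2h_0^4}=\{4\chi+o_p(1)\}\,u^{-d}+\{d+o_p(1)\}\,u^4.$$
The same formula, with $\chi=1$, holds for $\mathrm{reg}(h)$ in place of $\mathrm{CR}(h)-\mathrm{app}_0$. The range of $u$ eventually contains each compact subset of $(0,\infty)$.

If $\chi>0$ then $4\chi u^{-d}+du^4$ has a unique minimum, at $u=\chi^{1/(d+4)}$, and diverges at both ends of $(0,\infty)$. This gives the limit of $\hat h/h_0$, and substitution gives (2.8).

If $\chi=0$, fix $\epsilon>0$. With probability tending to 1, the value at $u=\epsilon$ is less than all the values with $u\ge2\epsilon$. Hence $\hat h/h_0\to0$ in probability.

If $\chi<0$ then, at the lower end of the range, $\mathrm{CR}-\mathrm{app}_0=\{\chi+o_p(1)\}B_1/\Lambda_n$. Throughout the range it is at least $\{\chi+o_p(1)\}B_1/\lambda$. Therefore $n\hat h^d/\Lambda_n\to1$ in probability, and the first part of (2.7) gives $\Lambda_n\,\mathrm{reg}(\hat h)\to B_1$.

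## REFERENCES

BREIMAN, L., FRIEDMAN, J.H., OLSHEN, R.A. AND STONE, C.J. (1984). *Classification and Regression Trees.* Wadsworth, Belmont.

DAVISON, A.C. AND HALL, P. (1992). On the bias and variability of bootstrap and cross-validation estimates of error rate in discrimination problems. *Biometrika* **79**, 279–284.

DAVISON, A.C. AND HINKLEY, D.V. (1997). *Bootstrap Methods and their Application.* Cambridge University Press.

DEVROYE, L., GYÖRFI, L. AND LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

EFRON, B. (1983). Estimating the error rate of a prediction rule: improvement on cross-validation. *J. Amer. Statist. Assoc.* **78**, 316–331.

EFRON, B. AND TIBSHIRANI, R. (1997). Improvements on cross-validation: the .632+ bootstrap method. *J. Amer. Statist. Assoc.* **92**, 548–560.

GHOSH, A.K. AND HALL, P. (2008). On error-rate estimation in nonparametric classification. *Statist. Sinica* **18**, 1081–1100.

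HALL, P. (1995). On the biases of error estimators in prediction problems. *Statist. Probab. Lett.* **24**, 257–262.

HALL, P. AND KANG, K.-H. (2005). Bandwidth choice for nonparametric classification. *Ann. Statist.* **33**, 284–306.

HALL, P., PARK, B.U. AND SAMWORTH, R.J. (2008). Choice of neighbor order in nearest-neighbor classification. *Ann. Statist.* **36**, 2135–2152.

KOHAVI, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. In: *Proc. 14th International Joint Conference on Artificial Intelligence*, 1137–1143.

LAST, G. AND PENROSE, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

MAMMEN, E. AND TSYBAKOV, A.B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27**, 1808–1829.

SAMWORTH, R.J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* **40**, 2733–2763.

STONE, C.J. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36**, 546–551.

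VAALER, J.D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12**, 183–216.

VU, T., SIMA, C., BRAGA-NETO, U.M. AND DOUGHERTY, E.R. (2014). Unbiased bootstrap error estimation for linear discriminant analysis. *EURASIP J. Bioinform. Syst. Biol.* **2014**, Article 15.
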